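# Sharp Convergence Rates for Spectral Truncation Kernels in Every Degree and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral truncation kernels are function-valued kernels built from products of $2q$ Toeplitz matrices. Hashimoto, Hafid, Ikeda, and Kadri proved that, for a fixed degree $q$, they converge pointwise to commutative kernels as the truncation is removed. We determine the worst-case uniform error. For every convex set of frequencies on the torus $\mathbb T^m$, it is bounded above and below by multiples of one explicit integral. The constants are absolute: they do not depend on the degree, the dimension, the set of frequencies, or the modulus of smoothness. For example, with $n$ frequencies per coordinate, the error of the polynomial kernel has order $\min\{1,q(m/n)^s\}$ on Hölder inputs of exponent $s<1$, and order $\min\{1,\sqrt q\,m/n\}$ on real inputs with bounded second derivatives. For the polynomial kernel with real inputs, we also find the exact order for every finite set of frequencies.

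**Keywords:** Kernel methods, $C^*$-algebra, Spectral truncation, Toeplitz matrix, Fejér kernel

## 1. Introduction

When the outputs of a learning problem are functions, the kernel decides how far information travels along their domain. Among operator-valued kernels (Álvarez et al., 2012; Kadri et al., 2016), the separable ones see only a global summary of the input. The commutative $C^*$-algebra-valued kernels of Hashimoto et al. (2021) see only its value at one point. Hashimoto et al. (2026) connected these two families by replacing each function in a polynomial or product kernel by an $n\times n$ Toeplitz matrix. Their main theorem says that the resulting *spectral truncation kernels* tend pointwise to the commutative ones as $n\to\infty$.

That theorem does not say how large $n$ has to be. Its authors expect the convergence to slow down as the degree $q$ increases (their Appendix B). They also define kernels for balls of frequencies (their Subsection 9.4), without a convergence theorem for them.

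Their proof writes a kernel on the circle as a polyhedral Fejér mean in $2q$ variables and applies a result of Brandolini and Travaglini (1997). For a fixed polyhedron, the error of such means has been estimated by Zaderei and Tovkach (2010) and Tovkach (2010). The hexagon, which corresponds to $q=1$, is treated by Guven (2024). The polyhedron for general $q$ is associated with the root lattice $A_{2q}$, for which Xu (2026) recently proved summability results with constants depending on the rank. For a single Toeplitz factor on $\mathbb T^m$, the problem reduces to approximation by a positive Fejér kernel; see Yudin (1973) and Leimbach and van Suijlekom (2024) for results on such kernels. The *integral* of the error is the subject of the trace problem for Toeplitz matrices, where rates are known for a fixed number of factors (Ginovyan et al., 2014, Theorem 2.3). To our knowledge, none of this work gives the order of the error when the number of factors or the dimension grows.

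In this paper, we find that order jointly in all parameters. Table 1 lists some special cases. For fixed $q$ and $m$, the rates in $n$ are the classical ones for Fejér means. The new information is the exact dependence on $q$, on $m$, and on the set of frequencies.

Our contributions are the following.

- For convex sets of frequencies, we determine the worst-case error of the polynomial kernel and the Gaussian product kernel up to absolute constants (Theorem 3).
- We obtain the exact thresholds for convergence when $q$ and $m$ grow with $n$. This confirms, in the worst-case sense, the expected effect of the degree (Corollary 7).
- We characterize the sequences of frequency sets for which uniform convergence holds, and show that the rate $1/n$ cannot be improved (Proposition 9).
- For the polynomial kernel with real inputs, we remove convexity. The error is then within a factor $70$ of the exit probability of a random walk (Theorem 11).

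Section 2 fixes the notation and Section 3 states the main results. Section 4 applies them to ridge regression, Section 5 treats nonconvex sets, and Section 6 discusses what remains open. The proofs are collected in Appendix A.

**Table 1.** Worst-case error for the frequencies $\{0,\dots,n-1\}^m$, up to constants depending only on the smoothness $s$. For $n\le n_*$, the error has order one.

| Kernel | Inputs | Threshold $n_*$ | Error for $n\ge n_*$ |
|---|---|---|---|
| Polynomial | Hölder, $0<s<1$ | $mq^{1/s}$ | $q(m/n)^s$ |
| Polynomial | Lipschitz | $mq$ | $(n_*/n)\log(\mathrm e n/n_*)$ |
| Polynomial | Real, $1<s\le2$ | $mq^{1/s}$ | $q^{1/s}m/n$ |
| Gaussian product | Hölder, $0<s<1$ | $mq^{1/(2s)}$ | $\sqrt q\,(m/n)^s$ |
| Gaussian product | Lipschitz | $m\sqrt q$ | $(n_*/n)\log(\mathrm e n/n_*)$ |

## 2. Preliminaries

### 2.1 Truncation to a set of frequencies

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathcal A=C(\mathbb T^m)$, with supremum norm $\|\cdot\|_{\mathcal A}$. Integrals over $\mathbb T^m$ use the normalized Haar measure. The norm and inner product of $L^2(\mathbb T^m)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the latter being conjugate linear in its first argument. Put $e_j(t)=\mathrm e^{\mathrm i j\cdot t}$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. A subscript indicates what the constants may depend on.

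Let $\Lambda\subset\mathbb Z^m$ be finite and nonempty, and let $P_\Lambda$ be the orthogonal projection onto $H_\Lambda=\operatorname{Span}\{e_j:j\in\Lambda\}$. For $f\in\mathcal A$, $u\in H_\Lambda$, and an operator $A$ on $H_\Lambda$, define
$$
R_\Lambda(f)u=P_\Lambda(fu),\qquad 
S_\Lambda(A)(z)=\frac1{|\Lambda|}\sum_{j,l\in\Lambda}\langle e_j,Ae_l\rangle\,\mathrm e^{\mathrm i(j-l)\cdot z}.
$$
The matrix of $R_\Lambda(f)$ is $(\hat f(j-l))_{j,l\in\Lambda}$. We call $\Lambda$ *convex* if it is the intersection of $\mathbb Z^m$ with a convex subset of $\mathbb R^m$. Cubes and balls of frequencies are examples.

Set
$$
\kappa=|\Lambda|^{-1/2}\sum_{j\in\Lambda}e_j,\qquad F_\Lambda=|\kappa|^2,\qquad 
\delta_\Lambda(l)=\frac{|\{j\in\Lambda:j+l\notin\Lambda\}|}{|\Lambda|}.
$$
Then $S_\Lambda(A)(z)=\langle\kappa(\cdot-z),A\kappa(\cdot-z)\rangle$. The Fejér kernel $F_\Lambda$ is a probability density, and $\int e_lF_\Lambda=1-\delta_\Lambda(l)$.

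### 2.2 The kernels and the existing convergence theorem

**Definition 1** (Hashimoto et al., 2026). For $x,y\in\mathcal A$, the polynomial kernel of degree $q\ge1$ is
$$
k_\Lambda^{\mathrm{poly},q}(x,y)=S_\Lambda\big(R_\Lambda(\bar x)^qR_\Lambda(y)^q\big).
$$
Let $\tilde k_1,\dots,\tilde k_{2q}$ be continuous positive definite kernels on $\mathbb C^d$. For $x,y\in\mathcal A^d$, put $f_i(z)=\overline{\tilde k_i(x(z),y(z))}$ for $i\le q$ and $f_i(z)=\tilde k_i(x(z),y(z))$ for $i>q$. The product kernel is
$$
k_\Lambda^{\mathrm{prod},q}(x,y)=S_\Lambda\big(R_\Lambda(f_1)\cdots R_\Lambda(f_{2q})\big).
$$
The commutative counterparts are $k^{\mathrm{poly},q}(x,y)=(\bar xy)^q$ and $k^{\mathrm{prod},q}(x,y)=f_1\cdots f_{2q}$.

The original polynomial kernel is a sum over $d$ coordinates with weights $\alpha_i\ge0$. This multiplies its worst-case error by exactly $\sum_i\alpha_i$, so we treat one coordinate.

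The existing theorem (Hashimoto et al., 2026, Subsections 3.2 and 9.1) concerns $\Lambda=\{0,\dots,n-1\}^m$. With the normalization $1/|\Lambda|$ above, it states that both kernels converge to their commutative counterparts as $n\to\infty$, for fixed $m,q,x,y$ and at each fixed $z$. We study
$$
\mathcal E_\Lambda^{\mathrm{poly},q}(x,y)=\big\|k_\Lambda^{\mathrm{poly},q}(x,y)-k^{\mathrm{poly},q}(x,y)\big\|_{\mathcal A}
$$
and the analogous error $\mathcal E_\Lambda^{\mathrm{prod},q}(x,y)$.

### 2.3 Gauges and classes of inputs

We measure smoothness by real negative definite functions (Berg and Forst, 1975).

**Definition 2.** A *gauge* is a continuous even function $\psi:\mathbb T^m\to\mathbb R$ with $\psi(0)=0$ and $\hat\psi(l)\le0$ for $l\ne0$.

By Fejér's theorem at $0$, the numbers $\nu_l=-\hat\psi(l)$ are summable, and
$$
\psi=\sum_{l\neq0}\nu_l(1-e_l)=\frac12\sum_{l\ne0}\nu_l|1-e_l|^2. \tag{1}
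$$
Hence $\psi\ge0$, and $\sqrt\psi$ is subadditive by Minkowski's inequality. Expanding the exponential shows that the Fourier coefficients of $\mathrm e^{-\psi}$ form a symmetric probability distribution $\mu_\psi$ on $\mathbb Z^m$. Thus $1-\mathrm e^{-r\psi}$ is a gauge for $r>0$. So is $\psi^\theta=c_\theta\int_0^\infty(1-\mathrm e^{-r\psi})r^{-1-\theta}\,\mathrm dr$ for $0<\theta<1$. Sums and positive multiples of gauges are gauges.

The basic example comes from the chordal distance
$$
\rho(t)=\Big(\sum_{i=1}^m|1-\mathrm e^{\mathrm it_i}|^2\Big)^{1/2}.
$$
The function $\rho^s$ is a gauge for $0<s\le2$, and it is subadditive for $s\le1$. General moduli of continuity are covered too. A concave modulus has the form $\omega(s)=bs+\int\min\{s,r\}\,\mathrm d\sigma(r)$ with $b\ge0$ and a positive measure $\sigma$. Replacing $\min\{s,r\}$ by $r(1-\mathrm e^{-s/r})$ gives a subadditive gauge between $\omega(\rho)/2$ and $\omega(\rho)$.

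Write $\Delta_t^2x(z)=x(z+t)+x(z-t)-2x(z)$. For the polynomial kernel we use the classes
$$
\begin{aligned}
\mathcal C_1(\psi)&=\{x\in\mathcal A:\ \|x\|_{\mathcal A}\le1,\ |x(z+t)-x(z)|\le\psi(t)\text{ for all }z,t\},\\
\mathcal C_2(\psi)&=\{x\in\mathcal A\text{ real}:\ \|x\|_{\mathcal A}\le1,\ |\Delta_t^2x(z)|\le2\psi(t)\text{ for all }z,t\}.
\end{aligned}
$$
After scaling, every continuous input lies in $\mathcal C_1(\psi)$ for some subadditive gauge.

For a product kernel whose base kernels are real-valued with $\tilde k_i(a,a)=1$, we use
$$
\mathcal X(\psi)=\{x\in\mathcal A^d:\ 1-\tilde k_i(x(z+t),x(z))\le\psi(t)\text{ for all }i,z,t\}.
$$
In the Gaussian case, where $\tilde k_i(a,b)=\mathrm e^{-|a-b|^2}$ for all $i$, this class contains every $x$ with $|x(z+t)-x(z)|^2\le\psi(t)$.

## 3. Exact Order of Convergence

The error is governed by the functional
$$
J_\Lambda(\psi)=\int_{\mathbb T^m}\min\{1,\psi(t)\}\,F_\Lambda(t)\,\mathrm dt.
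$$
Since $\frac12\min\{1,r\}\le1-\mathrm e^{-r}\le\min\{1,r\}$ for $r\ge0$, we have
$$
\tfrac12J_\Lambda(\psi)\le\int(1-\mathrm e^{-\psi})F_\Lambda=\sum_l\mu_\psi(l)\,\delta_\Lambda(l)\le J_\Lambda(\psi). \tag{2}
$$

### 3.1 Two-sided bounds with absolute constants

**Theorem 3.** *Let $m,q\ge1$, let $\Lambda\subset\mathbb Z^m$ be convex, and let $\psi$ be a gauge.*

*(a) If $\psi$ is subadditive, then*
$$
\sup_{x,y\in\mathcal C_1(\psi)}\mathcal E_\Lambda^{\mathrm{poly},q}(x,y)\asymp J_\Lambda(q\psi).
$$

*(b) For every gauge $\psi$,*
$$
\sup_{x,y\in\mathcal C_2(\psi)}\mathcal E_\Lambda^{\mathrm{poly},q}(x,y)\asymp J_\Lambda(q\psi).
$$

*(c) If the base kernels are real-valued with $\tilde k_i(a,a)=1$, then*
$$
\sup_{x,y\in\mathcal X(\psi)}\mathcal E_\Lambda^{\mathrm{prod},q}(x,y)\lesssim J_\Lambda\big(\sqrt{q\psi}\big).
$$
*In the Gaussian case the reverse inequality also holds, already for inputs with $|x(z+t)-x(z)|^2\le\psi(t)$.*

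By (2), $J_\Lambda(q\psi)$ is the order of the error at $0$ when $\mathrm e^{-2q\psi}$ is smoothed just once by $F_\Lambda$. In the worst case, the $2q-1$ projections between the factors therefore cost only a constant factor.

The proof uses two lemmas. The first replaces $\kappa$, which decays slowly away from $0$, by a better localized vector with the same frequencies. It is the only place in the proof where convexity enters.

**Lemma 4.** *Let $\Lambda$ be convex, let $\Psi$ be a gauge, and put $J=J_\Lambda(\Psi)$. There is $u\in H_\Lambda$ with real Fourier coefficients such that*
$$
\|\kappa-u\|\le4\sqrt J,\qquad \|\Psi^{1/2}u\|\le4\sqrt J,\qquad \|\Psi u\|\le5\sqrt J.
$$

Its proof combines three known ideas. One is the symmetry argument behind Lévy's reflection inequality. Another is the reverse Poincaré inequality of Bakry–Émery theory (Bakry et al., 2014), which applies to abelian groups (Klartag et al., 2016). The third is to build a cutoff by composing a heat flow with a smooth function, as in Mondino and Naber (2019).

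The second lemma is a finite difference form of the inequality of Glaeser (1963). It shows that a real function bounded by $1$ varies slowly where its absolute value is close to $1$.

**Lemma 5.** *Let $h\in\mathcal A$ be nonnegative and fix $t\in\mathbb T^m$. If $|\Delta_t^2h(z)|\le2\eta$ for all $z$, then $|\sqrt{h(z+t)}-\sqrt{h(z)}|\le\sqrt{2\eta}$ for all $z$.*

All the upper bounds in Theorem 3 follow from one estimate for Toeplitz products. For numbers $a_1,\dots,a_p$, write $a_{<i}=a_1\cdots a_{i-1}$ and $a_{>i}=a_{i+1}\cdots a_p$.

**Proposition 6.** *Let $\Lambda$ be convex, $\Psi$ a gauge, and $z\in\mathbb T^m$. Let $f_1,\dots,f_p\in\mathcal A$ satisfy $\|f_i\|_{\mathcal A}\le1$, and put $a_i=f_i(z)$. Suppose that $b_i\ge0$ satisfy $\sum_i|a_{<i}|b_i\le3$ and $\sum_i|a_{>i}|b_i\le3$, and that for all $i$ and $t$,*
$$
|f_i(z+t)-a_i|\le b_i\Psi(t)^{1/2}+\frac2p\Psi(t), \tag{3}
$$
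$$
\sum_{i=1}^p|a_{<i}a_{>i}|\,|\Delta_t^2f_i(z)|\le2\Psi(t). \tag{4}
$$
*Then*
$$
\big|S_\Lambda\big(R_\Lambda(f_1)\cdots R_\Lambda(f_p)\big)(z)-a_1\cdots a_p\big|\le708\,J_\Lambda(\Psi).
$$

The proof of Theorem 3 gives the bound $708J_\Lambda(p\psi)$ for any $p$ factors from $\mathcal C_1(\psi)$, and for any $p$ factors from $\mathcal C_2(\psi)$. This covers product kernels with complex base kernels as well. We have not optimized the constants.

### 3.2 Dependence on the degree and the dimension

For $s,\tau>0$, let $\Phi_s(\tau)=\int_0^1\min\{1,\tau v^{-1/s}\}\,\mathrm dv$. Thus $\Phi_s(\tau)=1$ for $\tau\ge1$, while for $\tau<1$,
$$
\Phi_s(\tau)=\frac{\tau^s-s\tau}{1-s}\quad(s\ne1),\qquad \Phi_1(\tau)=\tau\log\frac{\mathrm e}{\tau}.
$$

**Corollary 7.** *Let $\Lambda=\{0,\dots,n-1\}^m$. The worst-case error of the polynomial kernel is*
$$
\asymp\Phi_s\big(mq^{1/s}/n\big)
$$
*on $\mathcal C_1(\rho^s)$ for $0<s\le1$, and on $\mathcal C_2(\rho^s)$ for $0<s\le2$. For $0<s\le1$, the worst-case error of the Gaussian product kernel on $\mathcal X(\rho^{2s})$ is*
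$$
\asymp\Phi_s\big(mq^{1/(2s)}/n\big).
$$
*In each case, for fixed $s$, the error tends to zero if and only if the argument of $\Phi_s$ does.*

*If $K\subset\mathbb R^m$ is a compact convex set with $0$ in its interior, the same estimates hold for $\Lambda=nK\cap\mathbb Z^m$, with constants depending on $K$.*

**Remark 8.** Part (b) of Theorem 3 needs real inputs. On the circle, it permits degrees up to $q=o(n^2)$ when $\psi=\rho^2$. In contrast, $R_\Lambda(e_1)$ is a truncated shift, so the inputs $x=y=e_1$ give the error $\min\{1,q/n\}$ exactly. This is the worst order among complex inputs with $\|x\|_{\mathcal A}\le1$, $|x(z+t)-x(z)|\le\rho(t)$, and $|\Delta_t^2x(z)|\le2\rho(t)^2$. To see this, apply Proposition 6 with $p=2q$, $\Psi=p^2\rho^2$, and $b_i=1/p$, and then use (13) below.

### 3.3 Saturation and a criterion for convergence

More smoothness does not improve the rate $1/n$, even for an individual input.

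**Proposition 9.** *For every finite nonempty $\Lambda$, every $x\in\mathcal A$, and every $l\in\mathbb Z^m$,*
$$
\mathcal E_\Lambda^{\mathrm{poly},q}(x,x)\ge|\hat x(l)|^{2q}\,\delta_\Lambda(l). \tag{5}
$$
*In particular, for cubes and fixed $q$, this error is $o(1/n)$ only if $x$ is constant.*

*For fixed $m,q$ and any sequence $(\Lambda_n)$ of finite nonempty sets, both kernels converge in $\mathcal A$ to their commutative counterparts for all continuous inputs if and only if $\delta_{\Lambda_n}(l)\to0$ for every $l$.*

The last condition is the Følner condition, familiar from Szegő-type theorems for traces (Bédos, 1997).

## 4. Consequences for Kernel Ridge Regression

Take training inputs $x_1,\dots,x_N$ and a test input $x$ in one of the classes of Theorem 3, and outputs $y_i\in\mathcal A$ with $\|y_i\|_{\mathcal A}\le1$. The ridge estimator for the commutative kernel $k$ is
$$
f_\lambda(x)(z)=\mathbf k(z)^{T}\big(\mathbf G(z)+N\lambda I\big)^{-1}\mathbf y(z),
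$$
where $\lambda>0$, $\mathbf k=(k(x,x_i))_i$, $\mathbf G=(k(x_i,x_j))_{i,j}$, and $\mathbf y=(y_i)_i$. Define $f_{\lambda,\Lambda}$ by the same formula with the truncated kernel.

**Proposition 10.** *Let $\varepsilon$ be the worst-case error of the kernel on the class. If $\varepsilon\le\lambda/2$, then $f_{\lambda,\Lambda}$ is well defined and, for every $N$,*
$$
\|f_{\lambda,\Lambda}(x)-f_\lambda(x)\|_{\mathcal A}\le2\varepsilon(\lambda^{-1}+\lambda^{-2}).
$$

Hashimoto et al. (2026, Subsection 3.3) add a separable term to the product kernel to guarantee positive definiteness, at the price of losing convergence to the commutative kernel. In the range of Proposition 10, the ridge equations are solvable without that term.

## 5. Generalization to Arbitrary Sets of Frequencies

For any finite nonempty $\Lambda$, define
$$
\Pi_\Lambda(\psi,p)=1-\langle\kappa,R_\Lambda(\mathrm e^{-\psi})^p\kappa\rangle
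=1-\frac1{|\Lambda|}\sum_{j_0,\dots,j_p\in\Lambda}\ \prod_{i=1}^p\mu_\psi(j_i-j_{i-1}). \tag{6}
$$
This is the probability that a random walk with step distribution $\mu_\psi$, started uniformly in $\Lambda$, leaves $\Lambda$ during its first $p$ steps. The use of random walks for products of Toeplitz matrices goes back to Kac (1954).

**Theorem 11.** *For every finite nonempty $\Lambda\subset\mathbb Z^m$, every gauge $\psi$, and every $q\ge1$,*
$$
\Pi_\Lambda(\psi,2q)\le\sup_{x,y\in\mathcal C_2(\psi)}\mathcal E_\Lambda^{\mathrm{poly},q}(x,y)\le70\,\Pi_\Lambda(\psi,2q).
$$

Thus the single input $\mathrm e^{-\psi}$ is extremal up to a factor $70$, for all degrees and all truncations at once.

**Remark 12.** Theorem 3(b) is false without convexity. Let $m=1$, $\psi(t)=1-\cos t$, and $x=y=\cos\in\mathcal C_2(\psi)$. For an integer $b\ge3$, take $\Lambda=\{1,\dots,Mb\}\setminus b\mathbb Z$ and $q=b^2$. Then $R_\Lambda(x)$ is a direct sum of tridiagonal blocks of norm $\cos(\pi/b)$. The error at $0$ is therefore at least $1-\cos^{2q}(\pi/b)\ge1/2$. On the other hand, $\delta_\Lambda(l)\le(M+|l|)/(M(b-1))$. By (2) and dominated convergence, $\limsup_{M\to\infty}J_\Lambda(q\psi)\le2/(b-1)$, which is arbitrarily small.

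## 6. Conclusion and Discussion

We have replaced the pointwise convergence theorem for spectral truncation kernels by two-sided uniform bounds with absolute constants. They locate the truncation level at which the kernels become close to commutative ones. For cubes, this level is linear in the dimension and is a power of the degree determined by the smoothness.

The lower bound for product kernels is proved for Gaussian base kernels. It cannot hold for all base kernels, since constant ones give zero error. For nonconvex sets of frequencies, we have determined the order only for the polynomial kernel with real inputs. The remaining nonconvex cases and the best numerical constants are left open.

## Appendix A. Proofs

Since $P_\Lambda$ commutes with translations and the input classes are translation invariant, it suffices to prove upper bounds at $z=0$. We use three elementary facts.

First, if $D$ is an operator on $H_\Lambda$ of norm at most $2$ and $u\in H_\Lambda$, then writing $\kappa=u+(\kappa-u)$ gives
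$$
|\langle\kappa,D\kappa\rangle|\le|\langle u,Du\rangle|+(\|Du\|+\|D^*u\|)\|\kappa-u\|+2\|\kappa-u\|^2. \tag{7}
$$
Second, if $u\in H_\Lambda$ has real Fourier coefficients, then $|u|^2$ is even. Hence
$$
\langle u,(R_\Lambda(f)-f(0))u\rangle=\frac12\int\Delta_t^2f(0)\,|u(t)|^2\,\mathrm dt. \tag{8}
$$
Third, for operators $T_i$, scalars $a_i$, and $E_i=T_i-a_i$, telescoping gives
$$
T_1\cdots T_p-a_1\cdots a_p=\sum_ia_{>i}\,T_1\cdots T_{i-1}E_i=\sum_ia_{<i}\,E_iT_{i+1}\cdots T_p. \tag{9}
$$

### Proof of Lemma 4

Represent $\Psi$ as in (1). For bounded real sequences $h$ on $\mathbb Z^m$, define
$$
Lh(j)=\sum_l\nu_l\big(h(j)-h(j+l)\big),\qquad 
\Gamma(h)(j)=\frac12\sum_l\nu_l\big(h(j+l)-h(j)\big)^2.
$$
The operator $L$ is bounded on $\ell^2$ and on $\ell^\infty$. On Fourier coefficients, it represents multiplication by $\Psi$, and $\mathrm e^{-sL}$ is convolution with the probability distribution $\mu_{s\Psi}$. For $h\in\ell^2$, we have $\sum_j\Gamma(h)(j)=\langle h,Lh\rangle_{\ell^2}$.

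Put $g_s=\mathrm e^{-sL}1_\Lambda$ and $g=g_1$. Then $0\le g\le1$, and $|\Lambda|^{-1/2}g$ is the sequence of Fourier coefficients of $\mathrm e^{-\Psi}\kappa$. For $r\ge0$, each of $(1-\mathrm e^{-r})^2$, $r\mathrm e^{-2r}$, and $4r^2\mathrm e^{-2r}$ is at most $\min\{1,r\}$. Parseval's identity therefore gives
$$
\sum_j(g-1_\Lambda)(j)^2\le|\Lambda|J,\qquad 
\sum_j\Gamma(g)(j)\le|\Lambda|J,\qquad 
\sum_j(Lg)(j)^2\le\tfrac14|\Lambda|J. \tag{10}
$$

We also need two pointwise bounds. If $j\notin\Lambda$, convexity prevents $j+l$ and $j-l$ from both lying in $\Lambda$. Since $\mu_\Psi$ is symmetric,
$$
g(j)=\sum_l\mu_\Psi(l)\,\frac{1_\Lambda(j+l)+1_\Lambda(j-l)}2\le\frac12\qquad(j\notin\Lambda).
$$
Next, direct expansion gives $2hLh-L(h^2)=2\Gamma(h)$. Since convolution commutes with differences, Jensen's inequality gives $\Gamma(\mathrm e^{-sL}h)\le\mathrm e^{-sL}\Gamma(h)$. Consequently,
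$$
g-g^2=\int_0^1\frac{\mathrm d}{\mathrm ds}\,\mathrm e^{-sL}(g_{1-s}^2)\,\mathrm ds
=2\int_0^1\mathrm e^{-sL}\Gamma(g_{1-s})\,\mathrm ds\ge2\Gamma(g).
$$
Thus $\Gamma(g)\le1/8$, and (10) implies $\sum_j\Gamma(g)(j)^2\le|\Lambda|J/8$.

Let $\Theta(r)=\max\{2r-1,0\}^2$, and set
$$
w=\Theta\circ g,\qquad u=|\Lambda|^{-1/2}\sum_jw(j)e_j.
$$
The real sequence $w$ vanishes outside $\Lambda$, so $u\in H_\Lambda$. On $[0,1]$, the function $\Theta$ is $4$-Lipschitz, its derivative is $8$-Lipschitz, and it fixes $0$ and $1$. Hence, pointwise,
$$
|w-1_\Lambda|\le4|g-1_\Lambda|,\qquad \Gamma(w)\le16\,\Gamma(g),\qquad |Lw|\le4|Lg|+8\,\Gamma(g).
$$
The last bound uses $|\Theta(r')-\Theta(r)-\Theta'(r)(r'-r)|\le4(r'-r)^2$. By Parseval's identity and (10), the first two bounds give $\|\kappa-u\|\le4\sqrt J$ and $\|\Psi^{1/2}u\|\le4\sqrt J$. The third gives $\|\Psi u\|\le(2+\sqrt8)\sqrt J\le5\sqrt J$. ∎

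### Proof of Lemma 5

By a limiting argument, we may assume $\eta>0$. Put $h_r=h(z+rt)$ for $r\in\mathbb Z$, and $\beta=(h_1-h_{-1})/2$. Then $h_{\pm1}\le h_0\pm\beta+\eta$. Summing the bound on second differences twice gives
$$
0\le h_{-r}\le h_0-r\beta+r^2\eta\qquad(r\ge1).
$$
With $r=\lfloor\sqrt{h_0/\eta}\rfloor+1$, we obtain $\beta\le h_0/r+r\eta\le2\sqrt{h_0\eta}+\eta$. Therefore
$$
h_1\le h_0+2\sqrt{h_0\eta}+2\eta\le\big(\sqrt{h_0}+\sqrt{2\eta}\big)^2.
$$
Replacing $(z,t)$ by $(z+t,-t)$ gives the inequality in the other direction. ∎

### Proof of Proposition 6

Take $z=0$. Put $J=J_\Lambda(\Psi)$, $T_i=R_\Lambda(f_i)$, $E_i=T_i-a_i$, and $D=T_1\cdots T_p-a_1\cdots a_p$. The $T_i$ are contractions, and the quantity to be estimated is $|\langle\kappa,D\kappa\rangle|$.

Let $u$ be given by Lemma 4. By (3), both $\|E_iu\|$ and $\|E_i^*u\|$ are at most
$$
\gamma_i:=\|(f_i-a_i)u\|\le(4b_i+10/p)\sqrt J.
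$$
Thus $\sum_i|a_{<i}|\gamma_i$ and $\sum_i|a_{>i}|\gamma_i$ are at most $22\sqrt J$. By (9), so are $\|Du\|$ and $\|D^*u\|$.

Apply the first identity in (9) to the product $T_{i+1}\cdots T_p$ in the second. This yields
$$
D=\sum_ia_{<i}a_{>i}E_i+\sum_{i<i'}a_{<i}a_{>i'}\,E_iT_{i+1}\cdots T_{i'-1}E_{i'}.
$$
By (8) and (4), the first sum contributes at most $\int\Psi|u|^2\le16J$ to $|\langle u,Du\rangle|$. The second contributes at most
$$
\sum_{i<i'}|a_{<i}|\gamma_i\,|a_{>i'}|\gamma_{i'}\le484J.
$$
Now (7) gives $|\langle\kappa,D\kappa\rangle|\le(16+484+176+32)J=708J$. ∎

### Proof of Theorem 3

Put $p=2q$. Replacing $q$ by $p$ changes the right-hand sides by a factor of at most $2$.

*Upper bounds.* Let $f_1,\dots,f_p$ be the factors of the kernel. In all three cases, $\|f_i\|_{\mathcal A}\le1$. Put $a_i=f_i(0)$ and $\epsilon_i=1-|a_i|$. The sum $\sum_i|a_{<i}|\epsilon_i$ telescopes to $1-|a_1\cdots a_p|\le1$, and so does $\sum_i|a_{>i}|\epsilon_i$. By the Cauchy–Schwarz inequality,
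$$
\sum_i|a_{<i}|\sqrt{\epsilon_i}\le\sqrt p,\qquad \sum_i|a_{>i}|\sqrt{\epsilon_i}\le\sqrt p. \tag{11}
$$
When $f_i$ is real, choose $\sigma_i\in\{-1,1\}$ with $\sigma_ia_i=|a_i|$, and put $h_i=1-\sigma_if_i$. Then $h_i\ge0$ and $h_i(0)=\epsilon_i$.

(a) For factors in $\mathcal C_1(\psi)$, Proposition 6 applies with $\Psi=p\psi$ and $b_i=0$.

(b) For factors in $\mathcal C_2(\psi)$, Lemma 5 gives $|\sqrt{h_i}-\sqrt{\epsilon_i}|\le\sqrt{2\psi}$. Hence
$$
|f_i-a_i|\le\sqrt{8\epsilon_i\psi}+2\psi.
$$
By (11), Proposition 6 applies with $\Psi=p\psi$ and $b_i=\sqrt{8\epsilon_i/p}$.

(c) Let $\phi_i$ be a feature map of $\tilde k_i$ into the unit sphere of a real Hilbert space. Then $2h_i(t)=\|\phi_i(x(t))-\sigma_i\phi_i(y(t))\|^2$. Moreover, $\|\phi_i(x(t))-\phi_i(x(0))\|^2\le2\psi(t)$, and likewise for $y$. The triangle inequality gives $|\sqrt{h_i}-\sqrt{\epsilon_i}|\le2\sqrt\psi$, so
$$
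|f_i-a_i|\le4\sqrt{\epsilon_i\psi}+4\psi.
$$
Take the gauge $\Psi=4\sqrt{p\psi}+4p\psi$ and $b_i=2\sqrt{\epsilon_i/p}$. Condition (3) holds because $\Psi\ge4p\psi$. The conditions on the $b_i$ follow from (11). So does (4), since $|\Delta_t^2f_i(0)|\le8\sqrt{\epsilon_i\psi(t)}+8\psi(t)$. Proposition 6 and the inequality $\min\{1,\Psi\}\le8\min\{1,\sqrt{p\psi}\}$ give the bound.

*Lower bounds.* In (6), allow $j_1,\dots,j_{p-1}$ to range over all of $\mathbb Z^m$. This can only increase the sum. Together with (2), it shows that for every gauge $\chi$,
$$
\Pi_\Lambda(\chi,p)\ge1-\int\mathrm e^{-p\chi}F_\Lambda\ge\tfrac12J_\Lambda(p\chi). \tag{12}
$$

For (a) and (b), take $x=y=\mathrm e^{-\psi}$. If $\psi$ is subadditive, then $|x(z+t)-x(z)|\le|\psi(z+t)-\psi(z)|\le\psi(t)$, so $x\in\mathcal C_1(\psi)$. For every gauge $\psi$,
$$
|\Delta_t^2x(z)|\le2\sum_l\mu_\psi(l)\big(1-\cos(l\cdot t)\big)=2\big(1-\mathrm e^{-\psi(t)}\big)\le2\psi(t),
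$$
so $x\in\mathcal C_2(\psi)$. The error at $0$ equals $\Pi_\Lambda(\psi,p)$, and (12) applies.

For the Gaussian case of (c), take $x=(p^{-1/2}+\sqrt\psi,0,\dots,0)$ and $y=0$. Since $\sqrt\psi$ is even and subadditive, $|x(z+t)-x(z)|^2\le\psi(t)$. Each factor equals $\mathrm e^{-1/p}\mathrm e^{-\chi}$, where $\chi=2\sqrt{\psi/p}+\psi$ is a gauge. The error at $0$ is
$$
\mathrm e^{-1}\,\Pi_\Lambda(\chi,p)\ge\frac1{2\mathrm e}J_\Lambda(p\chi)\ge\frac1{2\mathrm e}J_\Lambda\big(\sqrt{p\psi}\big).\qquad∎
$$

### Proof of Corollary 7

By Theorem 3, for cubes it suffices to show that
$$
J_\Lambda(B\rho^s)\asymp\Phi_s\big(mB^{1/s}/n\big)\qquad(B\ge1). \tag{13}
$$
Let $t\in[-\pi,\pi]^m$ be random with density $F_\Lambda$. Its coordinates are independent, each with density $F_n(v)=\sin^2(nv/2)/(n\sin^2(v/2))$ with respect to $\mathrm dv/2\pi$. We claim that
$$
\mathbb P(\rho(t)>r)\asymp\min\{1,m/(nr)\}\qquad(0<r\le1). \tag{14}
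$$
Since $F_n(v)\le\pi^2/(nv^2)$, we have
$$
\mathbb P(\rho(t)>r)\le m\,\mathbb E\min\{1,t_1^2/r^2\}\le\frac{2\pi m}{nr}.
$$
For the lower bound, let $1/n\le\theta\le\pi/2$. The mean of $\sin^2$ over an interval of length at least $1/2$ is bounded below by a positive absolute constant. Hence
$$
\mathbb P(|t_1|>\theta)\ge\frac1{\pi n\theta^2}\int_\theta^{2\theta}\sin^2(nv/2)\,\mathrm dv\gtrsim\frac1{n\theta}.
$$
By monotonicity in $\theta$, it follows that $\beta:=\mathbb P(|t_1|>\pi r/2)\gtrsim\min\{1,1/(nr)\}$. Since $\rho(t)\ge2|t_i|/\pi$ for each $i$, independence gives
$$
\mathbb P(\rho(t)>r)\ge1-(1-\beta)^m\ge\tfrac12\min\{1,m\beta\}.
$$
This proves (14). Substituting it in $J_\Lambda(B\rho^s)=\int_0^1\mathbb P\big(\rho(t)>(v/B)^{1/s}\big)\,\mathrm dv$ proves (13).

Now let $\Lambda=nK\cap\mathbb Z^m$, so that $|\Lambda|\asymp_Kn^m$ and $\operatorname{diam}\Lambda\lesssim_Kn$. For $l\ne0$, the set $\Lambda$ splits into $|\Lambda|\delta_\Lambda(l)$ maximal arithmetic progressions with difference $l$. Each has at most $1+\operatorname{diam}\Lambda/|l|$ terms, so $\delta_\Lambda(l)\gtrsim_K\min\{1,|l|/n\}$.

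If $l$ is a coordinate unit vector, convexity allows at most one such progression on each line parallel to $l$. Thus $\delta_\Lambda(l)\lesssim_K1/n$ for these $l$. The function $\delta_\Lambda(l)=|\Lambda\triangle(\Lambda+l)|/(2|\Lambda|)$ is even and subadditive, so $\delta_\Lambda(l)\asymp_K\min\{1,|l|/n\}$ for all $l$. The same argument applies to the cube. By (2), the functionals $J$ of the two sets are comparable, with constants depending only on $K$. ∎

### Proof of Proposition 9

Put $T=R_\Lambda(x)$ and $Z=R_\Lambda(|x|^2)-T^*T$. For $u\in H_\Lambda$, we have $\langle u,Zu\rangle=\|(1-P_\Lambda)(xu)\|^2$. Thus $Z\ge0$, and $\langle e_j,Ze_j\rangle\ge|\hat x(l)|^2$ whenever $j\in\Lambda$ and $j+l\notin\Lambda$. Jensen's inequality gives
$$
\operatorname{tr}Z^q\ge\sum_{j\in\Lambda}\langle e_j,Ze_j\rangle^q\ge|\Lambda|\,\delta_\Lambda(l)\,|\hat x(l)|^{2q}.
$$
Let $(v_i)$ be an orthonormal eigenbasis of $R_\Lambda(|x|^2)$. Since $\sum_i|v_i(t)|^2=|\Lambda|$, Jensen's inequality also gives
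$$
\operatorname{tr}R_\Lambda(|x|^2)^q=\sum_i\Big(\int|x|^2|v_i|^2\Big)^q\le|\Lambda|\int|x|^{2q}.
$$
For positive semidefinite matrices $X,Y$ and $q\ge1$, we have $\operatorname{tr}(X+Y)^q\ge\operatorname{tr}X^q+\operatorname{tr}Y^q$ (McCarthy, 1967). Hölder's inequality for Schatten norms gives $\operatorname{tr}((T^*)^qT^q)\le\operatorname{tr}(T^*T)^q$. Since $\int S_\Lambda(A)=\operatorname{tr}A/|\Lambda|$, we conclude that
$$
\int\big(|x|^{2q}-k_\Lambda^{\mathrm{poly},q}(x,x)\big)\ge\frac{\operatorname{tr}(T^*T+Z)^q-\operatorname{tr}(T^*T)^q}{|\Lambda|}\ge\delta_\Lambda(l)\,|\hat x(l)|^{2q}.
$$
This proves (5). For cubes, $\delta_\Lambda(l)\ge1/n$ when $l\ne0$, which gives the second assertion. Taking $x=e_l$ shows that the Følner condition is necessary.

For sufficiency, scale the factors so that $\|f_i\|_{\mathcal A}\le1$. Given $\epsilon>0$, uniform continuity provides $C_\epsilon$ with $|f_i(z+t)-f_i(z)|\le\epsilon+C_\epsilon\rho(t)$ for all $i,z,t$. By (9), the error at every $z$ is at most $2q(\epsilon+C_\epsilon\|\rho\kappa\|)$. Finally, $\|\rho\kappa\|^2$ is twice the sum of $\delta_{\Lambda_n}(l)$ over the $m$ coordinate unit vectors, so it tends to zero. ∎

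### Proof of Proposition 10

Fix $z$. Put $B=\mathbf G(z)/N+\lambda I$, and define $B_\Lambda$ in the same way for the truncated kernel. The commutative kernel is positive definite by the Schur product theorem, so $\|B^{-1}\|\le1/\lambda$. The entries of $B_\Lambda-B$ have modulus at most $\varepsilon/N$, so $\|B_\Lambda-B\|\le\varepsilon\le\lambda/2$. Hence $B_\Lambda$ is invertible, with
$$
\|B_\Lambda^{-1}\|\le2/\lambda,\qquad \|B_\Lambda^{-1}-B^{-1}\|\le2\varepsilon/\lambda^2.
$$
The difference of the estimators at $z$ is
$$
\tfrac1N(\mathbf k_\Lambda-\mathbf k)^TB_\Lambda^{-1}\mathbf y+\tfrac1N\mathbf k^T(B_\Lambda^{-1}-B^{-1})\mathbf y.
$$
The vectors $\mathbf k$ and $\mathbf y$ have Euclidean norm at most $\sqrt N$, and $\mathbf k_\Lambda-\mathbf k$ has norm at most $\varepsilon\sqrt N$. The bound follows. ∎

### Proof of Theorem 11

Write $\Pi=\Pi_\Lambda(\psi,2q)$. The lower bound is the error at $0$ for $x=y=\mathrm e^{-\psi}$, which was shown above to lie in $\mathcal C_2(\psi)$.

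For the upper bound, let $x,y\in\mathcal C_2(\psi)$. Changing their signs does not affect the error, so we may assume that $a=x(0)\ge0$ and $b=y(0)\ge0$. By scaling and continuity, we may also assume that $\|x\|_{\mathcal A},\|y\|_{\mathcal A}<1$.

*Step 1: a localized vector.* Put $\eta=1-\mathrm e^{-\psi}$, $Q=R_\Lambda(\mathrm e^{-\psi})$, and $u=Q^q\kappa$. The matrix $Q$ is real and $0\le Q\le1$. In particular, $u$ has real Fourier coefficients. For $0\le r\le1$, both $(1-r^q)^2$ and $2q(1-r)r^{2q}$ are at most $1-r^{2q}$. The spectral theorem gives
$$
\|\kappa-u\|^2\le\Pi,\qquad q\int\eta|u|^2=q\langle u,(1-Q)u\rangle\le\Pi/2. \tag{15}
$$

*Step 2: one factor.* Lemma 5 gives $(\sqrt{1-x}-\sqrt{1-a})^2\le2\min\{1,\psi\}\le4\eta$. Multiplying by $(\sqrt{1-x}+\sqrt{1-a})^2$, we obtain
$$
(x-a)^2\le8\eta\,(2-a-x).
$$
Let $T=R_\Lambda(x)$ and $W=2-a-T$. The operator $W$ is positive and invertible. For $v\in H_\Lambda$, the Cauchy–Schwarz inequality gives
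$$
|\langle v,(T-a)u\rangle|^2\le8\,\langle v,Wv\rangle\int\eta|u|^2.
$$
By (15), the vector $\xi=W^{-1/2}(T-a)u$ therefore satisfies $q\|\xi\|^2\le4\Pi$.

*Step 3: one power.* For $-1\le r\le1$, let $h_i(r)=\sum_{j=0}^{i-1}r^ja^{i-1-j}$. Then
$$
|h_i(r)|\le i,\qquad (1-a)|h_i(r)|\le1,\qquad |r-a|\,|h_i(r)|=|r^i-a^i|\le2.
$$
Since $2-a-r=2(1-a)+(a-r)$, it follows that $(2-a-r)|h_i(r)|\le4$.

Put $X=T^q-a^q$. Then $Xu=h_q(T)W^{1/2}\xi$, so
$$
\|Xu\|^2\le4q\|\xi\|^2\le16\,\Pi.
$$
The identity $r^q-a^q=qa^{q-1}(r-a)+(r-a)^2\sum_{i=1}^{q-1}a^{q-1-i}h_i(r)$ gives
$$
\langle u,Xu\rangle=qa^{q-1}\langle u,(T-a)u\rangle+\sum_{i=1}^{q-1}a^{q-1-i}\langle\xi,Wh_i(T)\xi\rangle.
$$
We have $\frac12|\Delta_t^2x(0)|\le\min\{2,\psi(t)\}\le4\eta(t)$. By (8) and (15), the first term has modulus at most $2\Pi$. The sum has modulus at most $4q\|\xi\|^2\le16\Pi$. Hence $|\langle u,Xu\rangle|\le18\Pi$.

*Step 4: the kernel.* The bounds of Step 3 also hold for $Y=R_\Lambda(y)^q-b^q$, and both $X$ and $Y$ are self-adjoint. The error at $0$ is $|\langle\kappa,D\kappa\rangle|$, where
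$$
D=R_\Lambda(x)^qR_\Lambda(y)^q-a^qb^q=XY+b^qX+a^qY.
$$
Thus $|\langle u,Du\rangle|\le(16+18+18)\Pi=52\Pi$. Since $D=R_\Lambda(x)^qY+b^qX$ and $D^*=R_\Lambda(y)^qX+a^qY$, both $\|Du\|$ and $\|D^*u\|$ are at most $8\sqrt\Pi$. Finally, (7) and (15) give
$$
|\langle\kappa,D\kappa\rangle|\le(52+16+2)\,\Pi=70\,\Pi.\qquad∎
$$
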